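# Exact transformations of quantum dichotomies in the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does one quantum channel turn each state of a given family into the corresponding state of another family? No simple general criterion is known, even for pairs of states and even with many copies. We answer the question in the thermodynamic limit, where the copies occupy an infinite chain and the channel is translation invariant and maps local observables to norm limits of local observables. For arbitrary pairs of finite-dimensional states, an error-free transformation of this kind exists if and only if no log-Euclidean Rényi divergence of order $\alpha\in(0,1)$ increases. Cases of equality are included, and an analogous trace inequality settles the problem for every finite family. If the target states are invertible and the optimal rate exceeds one, the channel can be chosen with almost exponentially decaying tails. Using Stahl's theorem, we also show that in this limit every pair of finite-dimensional states is exactly interconvertible with a pair of classical distributions on a compact alphabet. This can fail for three states, and for invertible non-commuting pairs the transformation into these distributions needs slowly decaying tails. We give applications to athermality and coherence.

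## 1 Introduction

A statistical experiment is a family of probability distributions indexed by an unknown hypothesis. One experiment is more informative than another if a single stochastic map turns the first family into the second. Blackwell [1] characterized this preorder. For two hypotheses, that is, for *dichotomies*, his criterion amounts to comparing two curves. For many independent copies the comparison is governed, up to borderline cases, by Rényi divergences [2, 3].

The quantum problem asks for a channel taking a pair of density matrices $(\rho,\sigma)$ to another pair $(\rho',\sigma')$. It includes the question of which transitions are possible under Gibbs-preserving maps. A criterion as simple as Blackwell's exists for qubits [4], whereas the general criteria quantify over entire classes of decision problems [5].

Following Matsumoto [6], Buscemi, Sutter and Tomamichel [7], and independently Wang and Wilde [8], obtained a simple answer for many copies by tolerating a small error on $\rho$ while transforming $\sigma$ exactly. The transformation is then possible if $D(\rho\|\sigma)>D(\rho'\|\sigma')$, and impossible if the inequality is reversed. This approach treats the two states asymmetrically and does not decide the case of equality. Related work covers correlated states [9] and, for commuting targets, higher-order corrections [10]. When no error is allowed, the optimal rate is known for commuting inputs, with coinciding supports in each pair [11]. For general pairs it is constrained by every additive quantum Rényi divergence, and these form a very large family [12].

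In this paper we allow no error on any state, but take the thermodynamic limit first. The copies sit on an infinite chain, and we ask for one translation-invariant channel on the algebra of quasi-local observables that takes $\rho^{\otimes\mathbb Z}$ to $\rho'^{\otimes\mathbb Z}$ and $\sigma^{\otimes\mathbb Z}$ to $\sigma'^{\otimes\mathbb Z}$. We prove that it exists if and only if

$$\operatorname{tr}e^{\alpha\log\rho+(1-\alpha)\log\sigma}\le \operatorname{tr}e^{\alpha\log\rho'+(1-\alpha)\log\sigma'}\qquad\text{for all }\alpha\in(0,1),$$

with the usual interpretation for singular states. The analogous statement holds for any finite number of finite-dimensional states, with no assumption on commutativity, supports or strictness. The channel may have tails, so this is a weaker requirement than exact conversion of finitely many copies.

By Stahl's proof of the Bessis–Moussa–Villani (BMV) conjecture [13], the left-hand side above is the Laplace transform of a positive measure. We show that this measure defines a classical dichotomy that is exactly interconvertible with $(\rho,\sigma)$ on the chain. A chain prepared in one of two non-commuting states can therefore be measured, with independent outcomes, and rebuilt from the outcomes without error.

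The proof borrows three ideas. The first is the completion of a trace non-increasing map to a channel that transforms one state exactly [7, Lemma 3.3]. The second is the use of typical projectors to implement a channel under a thermodynamic constraint [14]. The third is Ornstein's method of building a stationary code by ever smaller modifications of block codes [15]. We combine them by keeping one channel for each mixture of the hypotheses, and using a minimax argument to bring these channels closer together at each scale.

Section 2 fixes the setting. Section 3 derives necessary conditions, develops the finite-block tools, and proves the criterion, Theorem 3.7. Section 4 determines the optimal rate and, for invertible targets, gives it a meaning for finitely many copies and bounds the tails when it exceeds one. The classical equivalent is constructed in Section 5. Applications follow in Section 6, and open questions in Section 7.

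## 2 Preliminaries

### 2.1 Notation

Hilbert spaces are finite-dimensional and observables are Hermitian. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$ for the operator, trace, Hilbert–Schmidt and diamond norms, and $\mathcal E^*$ for the adjoint of a channel $\mathcal E$. The relation $X\ll Y$ denotes inclusion of supports. Logarithms are natural. They are taken on the support and extended by zero.

For a state $\omega$ and $\Gamma\ge0$, let $D(\omega\|\Gamma)=\operatorname{tr}\omega(\log\omega-\log\Gamma)$ if $\omega\ll\Gamma$, and $+\infty$ otherwise. This function is convex, lower semicontinuous, decreasing in $\Gamma$, and obeys data processing. If $\bar\zeta$ is the average of the single-site marginals of an $n$-site state $\zeta$, then

$$D(\zeta\|\rho^{\otimes n})\ge nD(\bar\zeta\|\rho).\tag{1}$$

We use two further standard results.

* *Minimax theorem* [16]. Let $f_\theta$ be finitely many continuous convex functions on a compact convex set. If $\min\sum_\theta\beta_\theta f_\theta\le a$ for every strictly positive probability vector $\beta$, then there is a point at which all $f_\theta\le a$.
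* *Continuity of dilations* [17]. Any two channels $\mathcal E,\mathcal E'$ between the same systems have Stinespring isometries with a common environment such that $\|V-V'\|^2\le\|\mathcal E-\mathcal E'\|_\diamond$.

### 2.2 Log-Euclidean divergences and their properties

Let $\Theta$ be a finite set, and let $\boldsymbol\rho=(\rho_\theta)_{\theta\in\Theta}$ be states on $\mathbb C^d$ with support projectors $P_\theta$. For a probability vector $\alpha$ on $\Theta$, let $P_\alpha$ project onto the intersection of the supports of those $\rho_\theta$ with $\alpha_\theta>0$. Define the *weight* $\Gamma_\alpha$, its trace and, if $\Gamma_\alpha\neq0$, its normalization by

$$\Gamma_\alpha=P_\alpha\exp\Big(\sum_\theta\alpha_\theta P_\alpha(\log\rho_\theta)P_\alpha\Big),\qquad Z(\alpha)=\operatorname{tr}\Gamma_\alpha,\qquad\gamma_\alpha=\frac{\Gamma_\alpha}{Z(\alpha)}.$$

With the convention $0\cdot\infty=0$, we have (see also [18, 19])

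$$\sum_\theta\alpha_\theta D(\omega\|\rho_\theta)=D(\omega\|\Gamma_\alpha),\qquad-\log Z(\alpha)=\inf_\omega\sum_\theta\alpha_\theta D(\omega\|\rho_\theta).\tag{2}$$

In particular $Z\le1$. If $c$ bounds the non-zero eigenvalues of all $\rho_\theta$ from below, then $cP_\alpha\le\Gamma_\alpha\le\gamma_\alpha\le P_\alpha$. The family $\boldsymbol\rho^{\otimes n}=(\rho_\theta^{\otimes n})_\theta$ has weights $\Gamma_\alpha^{\otimes n}$. Primes denote the same objects for a target family $\boldsymbol\rho'$ on $\mathbb C^{d'}$.

For a dichotomy $(\rho,\sigma)$ we identify the vector $(\alpha,1-\alpha)$ with the number $\alpha$. The *log-Euclidean Rényi divergence* of order $\alpha\in(0,1)$ is

$$D^\flat_\alpha(\rho\|\sigma)=\frac{\log Z(\alpha)}{\alpha-1}.$$

It increases to $D(\rho\|\sigma)$ as $\alpha\to1$ [18].

### 2.3 Channels on an infinite chain

Let $\mathfrak A$ be the norm closure of the local operators on a chain $\mathbb Z$ of $d$-level systems, and define $\mathfrak A'$ in the same way with $d'$. A *stationary channel* is a unital completely positive map $\Phi:\mathfrak A'\to\mathfrak A$ that commutes with translations. Writing $\rho^\infty$ for the infinite product state, we put $\boldsymbol\rho\succeq_\infty\boldsymbol\rho'$ if some stationary channel satisfies

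$$\rho_\theta^\infty\circ\Phi=\rho_\theta'^{\,\infty}\qquad\text{for all }\theta.$$

For $Y$ supported on a finite set $\Lambda$, let $\operatorname{tail}_r(\Phi,Y)$ be the norm distance from $\Phi(Y)$ to the operators supported within distance $r$ of $\Lambda$. It tends to zero as $r\to\infty$, by the definition of $\mathfrak A$.

A channel $\mathcal E$ from $n$ input sites to $n$ output sites defines a stationary channel $[\mathcal E]$: cut the chain into blocks of length $n$ with a uniformly random offset, and apply $\mathcal E$ to each block. We have $[\mathcal E^{\otimes N}]=[\mathcal E]$, and $[\mathcal E]$ has no tails beyond distance $n$. If $\mathcal E(\rho^{\otimes n})=\rho'^{\otimes n}$, then $\rho^\infty\circ[\mathcal E]=\rho'^{\,\infty}$.

Section 5 also involves classical chains. For a compact metric alphabet $\mathsf X$, the algebra is $C(\mathsf X^{\mathbb Z})$, and single-site states are probability measures on $\mathsf X$. The weight $\Gamma_\alpha$ is then the geometric mean $\prod_\theta p_\theta^{\alpha_\theta}$, and (1) and (2) remain valid.

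## 3 Conditions for stationary state transformation

### 3.1 Necessary conditions

**Proposition 3.1.** *Let a stationary channel $\Phi$ transform $\boldsymbol\rho$ into $\boldsymbol\rho'$, where either family may be classical. For a single-site state $\omega$, let $\omega'$ be the single-site marginal of $\omega^\infty\circ\Phi$. Then $D(\omega'\|\rho'_\theta)\le D(\omega\|\rho_\theta)$ for all $\theta$. Consequently $Z\le Z'$.*

*Proof.* Fix $\theta$. Let $\mathcal E_n$ be the channel that places its input on sites $1,\dots,n$, fills all other sites with $\rho_\theta$, applies $\Phi$, and keeps sites $1,\dots,n$. It maps $\rho_\theta^{\otimes n}$ to $\rho_\theta'^{\otimes n}$. For $\zeta_n=\mathcal E_n(\omega^{\otimes n})$, data processing and (1) give $D(\bar\zeta_n\|\rho'_\theta)\le D(\omega\|\rho_\theta)$.

If $r<j\le n-r$, the expectation in $\zeta_n$ of an observable $Y$ at site $j$ differs from its expectation in $\omega'$ by at most $2\operatorname{tail}_r(\Phi,Y)$. Hence $\bar\zeta_n\to\omega'$ weakly, and lower semicontinuity proves the first claim. The second follows from (2). ∎

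### 3.2 Admissible channels on finite blocks

In this subsection we assume $Z\le Z'$, and let $I=\{\alpha:\Gamma_\alpha\ne0\}$. For $\alpha\in I$, a channel $\mathcal E$ on $n$ sites is called *$\alpha$-admissible* if

* **(A1)** $\mathcal E(\Gamma_\alpha^{\otimes n})\le\Gamma_\alpha'^{\otimes n}$, and
* **(A2)** $\mathcal E(P_\theta^{\otimes n})\ll P_\theta'^{\otimes n}$ whenever $\alpha_\theta>0$.

Tensor products of admissible channels are admissible. The channel that replaces every input by $\gamma'_\alpha$ is admissible because $Z(\alpha)\le Z'(\alpha)$. If $\alpha$ is concentrated on one hypothesis $\theta$, admissibility means that $\mathcal E(\rho_\theta^{\otimes n})=\rho_\theta'^{\otimes n}$.

Our aim is to find admissible channels that hardly depend on $\alpha$. In the next three lemmas $\alpha\in I$ is fixed, and we drop it from $\Gamma,\gamma,P,Z$ and their primed versions. The first is a variant of the construction in [7, Lemma 3.3].

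**Lemma 3.2.** *Let $V$ be a Stinespring isometry of a channel $\mathcal F$ on $n$ sites. Let $W$ be a contraction between the same spaces such that $\mathcal S=\operatorname{tr}_{\rm env}W(\cdot)W^*$ satisfies (A1) and (A2). Then there is an admissible channel $\mathcal T$ with*

$$\|(\mathcal T-\mathcal F)(|\psi\rangle\langle\psi|)\|_1\le4\|(W-V)\psi\|$$

*for every unit vector $\psi$ of the input and a reference system.*

*Proof.* Let $\xi$ be the normalization of $\Gamma'^{\otimes n}-\mathcal S(\Gamma^{\otimes n})$, or $\gamma'^{\otimes n}$ if this difference vanishes. Put

$$\mathcal T(X)=\mathcal S(X)+\big(\operatorname{tr}X-\operatorname{tr}\mathcal S(X)\big)\xi.$$

This is a channel. It satisfies (A1) because $Z\le Z'$, and (A2) because $\xi\ll P'^{\otimes n}$. Finally, both $\|(\mathcal S-\mathcal F)(|\psi\rangle\langle\psi|)\|_1$ and $1-\|W\psi\|^2$ are at most $2\|(W-V)\psi\|$. ∎

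The second lemma concerns a channel that almost respects the relative entropy at one input. A small change makes it either admissible or strictly dissipative at that input.

**Lemma 3.3.** *Let $t\in(0,1)$ and $c>0$, suppose that $\gamma\ge cP$ or $\gamma'\ge cP'$, and put $\eta=\eta(t,c):=t^5c^2/6400$. Let $\mathcal E$ be a single-site channel satisfying (A2), and let $\omega\ll P$ be a state with*

$$D(\mathcal E(\omega)\|\Gamma')\le D(\omega\|\Gamma)+\eta.\tag{3}$$

*Then there is a channel $\mathcal F$ satisfying (A2), with $\|\mathcal F-\mathcal E\|_\diamond\le2t$, that either is admissible or obeys*

$$D(\mathcal F(\omega)\|\Gamma')\le D(\omega\|\Gamma)-\eta.\tag{4}$$

*Proof.* Put $g=D(\omega\|\gamma)+\log(Z'/Z)$, so that (3) reads $D(\mathcal E(\omega)\|\gamma')\le g+\eta$. If $tg\ge2\eta$, take $\mathcal F=(1-t)\mathcal E+t\gamma'\operatorname{tr}$. Convexity gives $D(\mathcal F(\omega)\|\gamma')\le(1-t)(g+\eta)\le g-\eta$, which is (4).

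Otherwise $D(\omega\|\gamma)<2\eta/t$ and $D(\mathcal E(\omega)\|\gamma')<3\eta/t$. Pinsker's inequality yields

$$\|\mathcal E(\gamma)-\gamma'\|_1\le\|\gamma-\omega\|_1+\|\mathcal E(\omega)-\gamma'\|_1\le5\sqrt{\eta/t}=ct^2/16.$$

Moreover $\mathcal E(\gamma)\ll P'$ by (A2). If $\gamma'\ge cP'$, then $\xi=\gamma'+\frac{1-t}{t}(\gamma'-\mathcal E(\gamma))$ is a state supported in $P'$. The channel $\mathcal F=(1-t)\mathcal E+t\xi\operatorname{tr}$ maps $\gamma$ to $\gamma'$ and is admissible.

If instead $\gamma\ge cP$, take a Stinespring isometry $V$ of $\mathcal E$ with a large environment, and regard $V\sqrt\gamma$ as a purification of $\mathcal E(\gamma)$. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, there is an operator $\Xi=\Xi P$ with $\operatorname{tr}_{\rm env}\Xi\Xi^*=\gamma'$ and $\|\Xi-V\sqrt\gamma\|_2^2\le ct^2/16$. Put

$$V'=\Xi\gamma^{-1/2}+V(1-P).$$

Then $\|V'-V\|\le t/4$. For $\alpha_\theta>0$, the operator $V'$ maps the range of $P_\theta$ into that of $P'_\theta\otimes1$, because $P\le P_\theta$ and $P'\le P'_\theta$. Lemma 3.2 therefore applies to $W=V'/(1+t/4)$, and $\|W-V\|\le t/2$. ∎

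Strict dissipation can be exchanged for admissibility on many copies, as long as the input looks like $\omega$ macroscopically. For a single-site observable $X$, let $\bar X=\frac1M\sum_{j=1}^MX_j$. Fix a Hilbert–Schmidt orthonormal basis $\{B_b\}$ of input observables, and for Hermitian $\omega$ put

$$\Delta_\omega=\sum_b(\bar B_b-\operatorname{tr}\omega B_b)^2.$$

The Cauchy–Schwarz inequality gives

$$(\bar X-\operatorname{tr}\omega X)^2\le d\|X\|^2\Delta_\omega.\tag{5}$$

**Lemma 3.4.** *Let $\mathcal F$ be a single-site channel satisfying (A2), and let a state $\omega\ll P$ satisfy (4) for some $\eta\in(0,1)$. For every $M$ there is an admissible channel $\mathcal T$ on $M$ sites such that*

$$\|(\mathcal T-\mathcal F^{\otimes M})(\zeta)\|_1\le C\big(\sqrt{\operatorname{tr}\zeta\Delta_\omega}+M^{-1/2}\big)$$

*for every state $\zeta$ of the input and a reference system. The constant $C$ depends only on $\eta,d,d'$ and an upper bound on $\|\log\Gamma\|$ and $\|\log\Gamma'\|$.*

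*Proof.* Put $\delta=\eta/5$, $\tau=\mathcal F(\omega)$, and

$$\tilde\omega=\omega+\frac{\delta}{dd'}P,\qquad\tilde\tau=\tau+\frac{\delta}{d'}P'.$$

By (A2) we have $\mathcal F(P)\le dP'$, so $\mathcal F(\tilde\omega)\le\tilde\tau$. Let $X_1,\dots,X_4$ be $\log\Gamma$, $\log\tilde\omega$, $\log\tilde\tau$ and $\log\Gamma'$. Their norms are bounded by a constant $L$ with the stated dependence. Put $x_i=\operatorname{tr}\omega X_i$ for $i=1,2$, and $x_i=\operatorname{tr}\tau X_i$ for $i=3,4$. Let $Q_i$ be the spectral projector of $\bar X_i$ for the interval $[x_i-\delta,x_i+\delta]$. For a Stinespring isometry $V$ of $\mathcal F$, define

$$W=Q_4Q_3V^{\otimes M}Q_2Q_1.$$

The projectors $Q_1,Q_2$ commute with $P^{\otimes M}$, and with $P_\theta^{\otimes M}$ whenever $\alpha_\theta>0$. The same holds for $Q_3,Q_4$ on the output side. Hence $W$ satisfies (A2). For (A1), chain the inequalities

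$$\begin{aligned}Q_1\Gamma^{\otimes M}Q_1&\le e^{M(\delta+x_1)}P^{\otimes M},&Q_2P^{\otimes M}Q_2&\le e^{M(\delta-x_2)}\tilde\omega^{\otimes M},\\Q_3\tilde\tau^{\otimes M}Q_3&\le e^{M(\delta+x_3)}P'^{\otimes M},&Q_4P'^{\otimes M}Q_4&\le e^{M(\delta-x_4)}\Gamma'^{\otimes M}.\end{aligned}$$

Since $x_2\ge\operatorname{tr}\omega\log\omega$ and $x_3\le\operatorname{tr}\tau\log\tau+\delta$, the total exponent is at most $M\big(5\delta-D(\omega\|\Gamma)+D(\tau\|\Gamma')\big)\le0$.

Let $\psi$ purify $\zeta$, and put $u=\sqrt{d\operatorname{tr}\zeta\Delta_\omega}$. By (5) and Chebyshev's inequality, $\|(1-Q_i)\psi\|\le Lu/\delta$ for $i=1,2$. For $i=3,4$, expanding the square shows that

$$(\mathcal F^*)^{\otimes M}\big((\bar X_i-x_i)^2\big)\le\big(\overline{\mathcal F^*(X_i)}-x_i\big)^2+L^2/M,$$

and so $\|(1-Q_i)V^{\otimes M}\psi\|\le L(u+M^{-1/2})/\delta$. The sum of these four bounds dominates $\|(W-V^{\otimes M})\psi\|$. Lemma 3.2 completes the proof. ∎

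The macroscopic state is found by sampling, in the spirit of [20]. Fix a single-site measurement $\{E_o\}$ whose operators span all observables. We require that for each $\theta$ it has an outcome "not $\theta$", whose operator is a positive multiple of $1-P_\theta$.

Given $N=K+M$ sites with $M\ge K$, order them uniformly at random and measure the first $K$. For the outcome string $x$, let $U_x$ be the set of $\theta$ for which "not $\theta$" did not occur. Let $P_x$ project onto the intersection of the supports of $\rho_\theta$ for $\theta\in U_x$, with $P_x=1$ if $U_x$ is empty. We call $x$ *conclusive* if $P_x\ne0$. Let $\zeta_x$ be the state of the other $M$ sites, conditioned on the ordering and on $x$.

**Lemma 3.5.** *There are states $\omega_x\ll P_x$, defined for conclusive $x$ and depending only on $x$, such that, uniformly in $M\ge K$ and in the input state,*

$$\Pr[x\text{ inconclusive}]+\mathbb E\big[1_{x\text{ conclusive}}\operatorname{tr}\zeta_x\Delta_{\omega_x}\big]=O(K^{-1/2}).$$

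*Proof.* Let $X=\sum_og(o)E_o$ with $g$ real and $|g|\le G$, and put $\hat X=\frac1K\sum_ig(x_i)$. We claim that

$$\mathbb E\operatorname{tr}\zeta_x(\bar X-\hat X)^2\le4G^2/K.\tag{6}$$

The random ordering lets us assume that the input is permutation invariant. Put $u_i=g(x_i)$ on the sampled sites, and let $u_i$ be the result of measuring $X$ on the others. Then $|u_i|\le G$, and $\mathbb Eu_iu_j$ has the same value for all $i\ne j$. Take $w_i=-1/K$ on the sample and $w_i=1/M$ elsewhere. As $\sum w_i=0$, we get $\mathbb E(\sum w_iu_i)^2\le2G^2\sum w_i^2$, which proves (6).

Let $\hat\omega=\sum_b\hat B_bB_b$ and $r_x=\operatorname{tr}\zeta_x\Delta_{\hat\omega}$. Then $\|\bar\zeta_x-\hat\omega\|_2^2\le r_x$, and $\mathbb Er_x=O(1/K)$ by (6).

Next apply (6) to $X=1-P_\theta$, with $g$ supported on the outcome "not $\theta$". Here $\hat X=0$ whenever $\theta\in U_x$. Moreover, $1-P_x$ is at most a constant times $\sum_{\theta\in U_x}(1-P_\theta)$, since the two operators have the same kernel. Hence $e_x=\operatorname{tr}\bar\zeta_x(1-P_x)$ satisfies $\mathbb Ee_x=O(K^{-1/2})$. This bounds the probability of an inconclusive outcome, for which $e_x=1$.

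For conclusive $x$, let $\omega_x$ be the state supported in $P_x$ that is closest to $\hat\omega$ in Hilbert–Schmidt norm. By the gentle measurement lemma, some state supported in $P_x$ lies within $2\sqrt{e_x}$ of $\bar\zeta_x$. Thus $\|\omega_x-\hat\omega\|_2\le\sqrt{r_x}+2\sqrt{e_x}$. The claim follows from $\Delta_{\omega_x}\le2\Delta_{\hat\omega}+2\|\omega_x-\hat\omega\|_2^2$. ∎

We now come to the central step. On a longer block, a family of admissible channels can be made locally almost independent of $\alpha$, while each member moves by little more than the diameter of the original family.

**Proposition 3.6.** *Let $\varepsilon\in(0,1]$, and let an $\alpha$-admissible single-site channel $\mathcal E_\alpha$ be given for every $\alpha\in I$. For all large $N$ there are $\alpha$-admissible channels $\mathcal G_\alpha$ on $N$ sites such that*

$$\|\mathcal G_\alpha^*(Y_j)-\mathcal G_\beta^*(Y_j)\|\le\varepsilon,\tag{7}$$

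$$\|\mathcal G_\alpha^*(Y_j)-\mathcal E_\alpha^*(Y)_j\|\le\varepsilon+\sup_{\beta\in I}\|\mathcal E_\beta^*(Y)-\mathcal E_\alpha^*(Y)\|\tag{8}$$

*for all $\alpha,\beta\in I$, all sites $j$, and all single-site observables with $\|Y\|\le1$.*

*Moreover, let $c$ bound from below the non-zero eigenvalues of the states in one of the two families, and put $\eta=\eta(\varepsilon/8,c)$. The statement remains true if, in (A1), the weights of the other family are replaced by positive operators with the same supports whose logarithms differ from the original ones by at most $\eta/2$ in norm.*

The second part is needed only in Section 5.

*Proof.* Put $t=\varepsilon/8$. Lemmas 3.2–3.4 apply equally to the modified weights. They use only the supports, the constant $c$, a bound on the logarithms, and the inequality between the traces of the weights, which follows from (A1) for $\mathcal E_\alpha$.

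*Step 1: one channel for each outcome.* Let $x$ be conclusive with $U_x\neq\emptyset$. Every $\beta$ with support exactly $U_x$ lies in $I$. Let $\mathcal K_x$ be the closed convex hull of the corresponding channels $\mathcal E_\beta$. All $\mathcal E\in\mathcal K_x$ satisfy $\mathcal E(P_\theta)\ll P'_\theta$ for $\theta\in U_x$. The functions

$$f_\theta(\mathcal E)=D(\mathcal E(\omega_x)\|\rho'_\theta)-D(\omega_x\|\rho_\theta),\qquad\theta\in U_x,$$

are therefore finite, continuous and convex on $\mathcal K_x$. By (2), (A1) and data processing, $\sum_\theta\beta_\theta f_\theta(\mathcal E_\beta)\le\eta/2$. (For unmodified weights the bound is $0$.)

The minimax theorem gives a channel $\mathcal E_x\in\mathcal K_x$ with $f_\theta(\mathcal E_x)\le\eta/2$ for all $\theta\in U_x$. By (2), the pair $(\mathcal E_x,\omega_x)$ satisfies the hypotheses of Lemma 3.3 for every $\alpha$ supported in $U_x$. For all remaining outcomes $x$, let $\mathcal E_x$ be one fixed member of the given family.

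*Step 2: construction.* The channel $\mathcal G_\alpha$ samples $K$ sites and writes $\gamma'_\alpha$ on them. On the other $M$ sites it acts as follows, with every site keeping its original position.

1. If $x$ is inconclusive, it writes $\gamma'_\alpha$ on each site.
2. If $x$ is conclusive and $\alpha$ is not supported in $U_x$, it applies $\mathcal E_x^{\otimes M}$.
3. Otherwise, let $\mathcal F$ be obtained from $(\mathcal E_x,\omega_x)$ by Lemma 3.3. It applies $\mathcal F^{\otimes M}$ if $\mathcal F$ is admissible, and the channel $\mathcal T$ of Lemma 3.4 if not.

*Step 3: admissibility.* The channels in cases 1 and 3 are admissible. On the input $\Gamma_\alpha^{\otimes N}$, case 2 never occurs, and the unmeasured sites are independent of the sample. For each ordering the output is thus at most $(\operatorname{tr}\Gamma_\alpha)^K\gamma_\alpha'^{\otimes K}\otimes\Gamma_\alpha'^{\otimes M}\le\Gamma_\alpha'^{\otimes N}$. This is (A1).

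On the input $P_\theta^{\otimes N}$ with $\alpha_\theta>0$, we always have $\theta\in U_x$. In case 2 we then have $\mathcal E_x(P_\theta)\ll P'_\theta$ by Step 1. This gives (A2).

*Step 4: local action.* Let $\{\Pi_x\}$ be the sampling measurement conditioned on site $j$ not being sampled. It acts on the other sites. We claim that

$$\Big\|\mathcal G_\alpha^*(Y_j)-\sum_x\Pi_x\otimes\mathcal E_x^*(Y)_j\Big\|\le O(K^{-1/4})+2t+\frac{2K}{N},\tag{9}$$

uniformly in $\alpha$, $j$ and $Y$. To see this, take the expectation in any input state. By Lemmas 3.4 and 3.5 and Jensen's inequality, replacing case 1 by $\mathcal E_x^{\otimes M}$, and $\mathcal T$ by $\mathcal F^{\otimes M}$, costs $O(K^{-1/4})$. Replacing $\mathcal F$ by $\mathcal E_x$ then costs $2t$, because only site $j$ is observed. Conditioning on $j$ not being sampled costs $2K/N$.

For large $K$, and then large $N$, the right-hand side of (9) is at most $\varepsilon/2$. The sum in (9) does not depend on $\alpha$, which proves (7). Each $\mathcal E_x$ lies in the closed convex hull of the $\mathcal E_\beta$, and $\|\sum_x\Pi_x\otimes T_x\|\le\max_x\|T_x\|$ for Hermitian $T_x$. This proves (8). ∎

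### 3.3 Necessary and sufficient conditions

**Theorem 3.7 (Exact transformation on the chain).** *For any two finite families $\boldsymbol\rho,\boldsymbol\rho'$ of finite-dimensional states with the same index set, the following are equivalent.*

1. *$\boldsymbol\rho\succeq_\infty\boldsymbol\rho'$.*
2. *For every state $\omega$ there is a state $\omega'$ with $D(\omega'\|\rho'_\theta)\le D(\omega\|\rho_\theta)$ for all $\theta$.*
3. *$Z(\alpha)\le Z'(\alpha)$ for every probability vector $\alpha$.*

*In particular, $(\rho,\sigma)\succeq_\infty(\rho',\sigma')$ if and only if $D_\alpha^\flat(\rho\|\sigma)\ge D_\alpha^\flat(\rho'\|\sigma')$ for all $\alpha\in(0,1)$.*

**Remark 3.8.** The relative entropy criterion of [7] appears, in non-strict form, as the limit $\alpha\to1$ of these conditions. Condition 2 says that data processing for the relative entropy is the only obstruction on the chain.

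*Proof.* Proposition 3.1 and (2) give $1\Rightarrow2\Rightarrow3$. Assume condition 3.

Put $n_0=1$, and let $\mathcal E_{0,\alpha}$ replace its input by $\gamma'_\alpha$. Given admissible channels $\mathcal E_{k,\alpha}$ on $n_k$ sites, regard $n_k$ sites as one site and apply Proposition 3.6 with $\varepsilon_k=2^{-k}$. This gives admissible channels $\mathcal E_{k+1,\alpha}$ on $n_{k+1}=N_kn_k$ sites, with $N_k\ge2$.

Let $k\ge1$, and let $Y$ be an observable of norm at most one inside one of the constituent blocks of length $n_{k-1}$. Inequality (7) at the previous step bounds the supremum in (8). Hence

$$\|\mathcal E_{k,\alpha}^*(Y)-\mathcal E_{k,\beta}^*(Y)\|\le\varepsilon_{k-1},\qquad\|\mathcal E_{k+1,\alpha}^*(Y)-(\mathcal E_{k,\alpha}^{\otimes N_k})^*(Y)\|\le\varepsilon_k+\varepsilon_{k-1}.\tag{10}$$

Now let $Y$ have norm at most one and act on $\ell$ consecutive sites of the chain. It crosses the boundary of a block of length $n_{k-1}$ for at most a fraction $\ell/n_{k-1}$ of the offsets. Therefore

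$$\begin{aligned}\|[\mathcal E_{k+1,\alpha}](Y)-[\mathcal E_{k,\alpha}](Y)\|&\le\varepsilon_k+\varepsilon_{k-1}+2\ell/n_{k-1},\\\|[\mathcal E_{k,\alpha}](Y)-[\mathcal E_{k,\beta}](Y)\|&\le\varepsilon_{k-1}+2\ell/n_{k-1}.\end{aligned}$$

The first bound is summable in $k$. Thus $[\mathcal E_{k,\alpha}](Y)$ converges in norm for local $Y$, and by density for all $Y\in\mathfrak A'$. By the second bound, the limit $\Phi(Y)$ does not depend on $\alpha$. The map $\Phi$ is a stationary channel.

Finally, take $\alpha$ concentrated on $\theta$. Then $\rho_\theta^\infty\circ[\mathcal E_{k,\alpha}]=\rho_\theta'^{\,\infty}$ for every $k$, and so $\rho_\theta^\infty\circ\Phi=\rho_\theta'^{\,\infty}$. ∎

## 4 Rates for exact state transformations

Define

$$R^*=\sup\{R\ge0:Z(\alpha)\le Z'(\alpha)^R\text{ for all }\alpha\},$$

with $0^0=1$. For dichotomies with $\sigma'$ invertible and $\rho'\ne\sigma'$, this is

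$$R^*=\inf_{0<\alpha<1}\frac{D_\alpha^\flat(\rho\|\sigma)}{D_\alpha^\flat(\rho'\|\sigma')}.$$

The ratio tends to the rate of [7, 8] as $\alpha\to1$. The number $R^*$ is the optimal rate on the chain. It also has a meaning for finitely many copies, if the error is placed on the channel rather than on its output.

**Theorem 4.1.** *(a) For positive integers $n,m$, we have $\boldsymbol\rho^{\otimes n}\succeq_\infty\boldsymbol\rho'^{\otimes m}$ if and only if $m/n\le R^*$.*

*(b) If all $\rho'_\theta$ are invertible, $R^*$ is the supremum of the rates $R$ for which there are channels $\mathcal E_{n,\theta}$ with*

$$\mathcal E_{n,\theta}(\rho_\theta^{\otimes n})=\rho_\theta'^{\otimes\lfloor Rn\rfloor}\qquad\text{and}\qquad\max_{\theta,\theta'}\|\mathcal E_{n,\theta}-\mathcal E_{n,\theta'}\|_\diamond\to0.$$

*Proof.* Part (a) is Theorem 3.7 for tensor powers.

For the converse in (b), fix a state $\omega$. Along a subsequence, the averaged marginals of $\mathcal E_{n,\theta}(\omega^{\otimes n})$ converge to a state $\omega'$ that does not depend on $\theta$. Data processing and (1) give $RD(\omega'\|\rho'_\theta)\le D(\omega\|\rho_\theta)$. By (2), $R\le R^*$.

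For achievability, choose integers $u,v$ and a number $R_1$ with $R<v/u<R_1<R^*$. If $\rho_\theta=\rho_{\theta'}$, then (2) forces $\rho'_\theta=\rho'_{\theta'}$, so we may assume that the $\rho_\theta$ are distinct. Put $\hat\rho_\theta=\rho_\theta^{\otimes u}$ and $\hat\rho'_\theta=\rho_\theta'^{\otimes v}$.

For a state $\omega$ on $u$ sites, apply (2) and the minimax theorem to those of the functions $\omega'\mapsto R_1uD(\omega'\|\rho'_\theta)-D(\omega\|\hat\rho_\theta)$ that are finite. We obtain a state $T(\omega)=\omega'^{\otimes v}$ with

$$D(T(\omega)\|\hat\rho'_\theta)\le\frac{v}{R_1u}\,D(\omega\|\hat\rho_\theta)\qquad\text{for all }\theta.$$

The factor is less than one, and $T(\hat\rho_\theta)=\hat\rho'_\theta$. Redefine $T$ to equal $\hat\rho'_\theta$ on a small neighbourhood of each $\hat\rho_\theta$. Use lower semicontinuity inside these neighbourhoods and Pinsker's inequality outside them. This gives $\eta\in(0,1)$ such that, for all $\omega$ and $\theta$,

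$$T(\omega)=\hat\rho'_\theta\qquad\text{or}\qquad D(T(\omega)\|\hat\rho'_\theta)\le D(\omega\|\hat\rho_\theta)-\eta.$$

Group the input into $N=\lfloor n/u\rfloor$ cells and sample $K=\lfloor\sqrt N\rfloor$ of them. Let $\mathcal G$ output $T(\omega_x)^{\otimes M}$, or a fixed state if $x$ is inconclusive. Define $\mathcal E_{n,\theta}$ by making two changes to $\mathcal G$.

* If $x$ is inconclusive, output $\hat\rho_\theta'^{\otimes M}$.
* If $x$ is conclusive, $\theta\in U_x$ and $T(\omega_x)\ne\hat\rho'_\theta$, use the channel of Lemma 3.4 for $\mathcal F=T(\omega_x)\operatorname{tr}$, with $\alpha$ concentrated on $\theta$.

Then $\mathcal E_{n,\theta}$ is exact for the hypothesis $\theta$, and $\|\mathcal E_{n,\theta}-\mathcal G\|_\diamond=O(K^{-1/4})$ by Lemmas 3.4 and 3.5. For large $n$ it produces $vM\ge Rn$ copies, and we discard the surplus. ∎

Theorem 3.7 gives no useful bound on the tails. Below the optimal rate they can be made very small. This parallels the finitary codes with exponential tails that exist between Bernoulli shifts when the entropy strictly decreases [21].

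**Theorem 4.2 (Almost exponential tails).** *Suppose that all $\rho'_\theta$ are invertible and $R^*>1$. Then $\boldsymbol\rho$ is transformed into $\boldsymbol\rho'$ by a stationary channel $\Phi$ with the following property. For every $b\in(0,1)$ there is a constant $C_b$ such that*

$$\operatorname{tail}_r(\Phi,Y)\le C_b\,|\Lambda|\,\|Y\|\,e^{-r^b}$$

*for all $r\ge0$ and all $Y$ supported on a finite set $\Lambda$.*

**Remark 4.3.** The tails cannot be removed in general. A channel of finite range $r$ converts $n+2r$ copies exactly into $n$ copies for every $n$, so the fidelity of a pair cannot decrease. However, two distinct pure states, however close, have $R^*=\infty$ for every target pair.

*Proof.* As before, assume that the $\rho_\theta$ are distinct, and let $\rho'_\theta\ge c1$. Choose $\kappa>0$ such that, for all large $m$, some measurement on $m$ copies identifies $\theta$ with error probability at most $e^{-\kappa m}$.

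By Theorem 4.1(b) at a rate above one, there is $a>0$ with the following property. For arbitrarily large $n_0$, there are exact channels on $n_0$ sites, one for each $\theta$, that are arbitrarily close in diamond norm and all discard the same set of at least $an_0$ input sites. We call these sites *spare*.

Put $C_1=\lceil(1+\log(1/c))/\kappa\rceil$, and choose $k_0\ge3$ with $\sum_{h\ge k_0}C_1/h^2\le a$. For $k\ge0$ and $h=k+k_0$, define

$$s_k=2^h,\quad N_k=h^22^h,\quad n_{k+1}=N_kn_k,\quad\varepsilon_0=(32N_0)^{-4},\quad\varepsilon_{k+1}=\varepsilon_k^{s_k/4}.$$

For large $n_0$, induction gives

$$e^{-n_k}\le\varepsilon_k\le(32N_k)^{-4}.\tag{11}$$

We construct exact channels $\mathcal E_{k,\theta}$ on $n_k$ sites with pairwise diamond distances at most $\varepsilon_k$, starting from those above. In the inductive step we drop the index $k$.

Take $N$ blocks and measure $m=C_1sn$ of their spare sites, with operators $M_{\theta'}$, to obtain a guess $\theta'$. This uses a fraction $C_1/h^2$ of all sites, so the spare sites never run out. Let $\mathcal G$ be the channel that makes this measurement and then applies $\mathcal E_{\theta'}^{\otimes N}$.

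Fix $\theta$ and put $\chi=\varepsilon^{s/4}/16$. For each $\theta'$, take dilations $V,V'$ of $\mathcal E_\theta,\mathcal E_{\theta'}$, as channels on the non-spare sites, with $\|V'-V\|\le\sqrt\varepsilon$. Take $V'=V$ if $\theta'=\theta$. Define

$$W_{\theta'}=\sum_{J\subseteq\{1,\dots,N\},\ |J|\le s}(V'-V)^{\otimes J}\otimes V^{\otimes J^c}.$$

By (11), $\|W_{\theta'}-V'^{\otimes N}\|\le\sum_{j>s}(N\sqrt\varepsilon)^j\le\chi$.

Suppose that every input site is in the state $\rho_\theta$. The term indexed by $J$ outputs exactly $\rho_\theta'^{\otimes n}$ on each block outside $J$. On each block in $J$, it outputs an operator at most $1\le c^{-n}\rho_\theta'^{\otimes n}$. By (11), there are at most $(N+1)^s\le e^{ns/4}$ terms. The operator Cauchy–Schwarz inequality therefore bounds the output of $W_{\theta'}$ by $e^{ns/2}c^{-ns}\rho_\theta'^{\otimes nN}$.

The guess is independent of the non-spare sites. It is wrong with probability at most $e^{-\kappa m}$, and

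$$e^{ns/2}c^{-ns}e^{-\kappa m}\le e^{-ns/2}\le\chi.$$

Hence the operator $\sum_{\theta'}|\theta'\rangle\otimes\sqrt{M_{\theta'}}\otimes W_{\theta'}$ has output at most $(1+\chi)\rho_\theta'^{\otimes nN}$. It lies within $\chi$ of a dilation of $\mathcal G$. Divide it by $1+\chi$ and apply Lemma 3.2. We obtain an exact channel $\mathcal E_{k+1,\theta}$ within $8\chi$ of $\mathcal G$ in diamond norm, which discards the remaining spare sites. As $16\chi=\varepsilon_{k+1}$, this completes the induction.

The construction gives

$$\|\mathcal E_{k+1,\theta}-\mathcal E_{k,\theta}^{\otimes N_k}\|_\diamond\le\varepsilon_{k+1}+N_k\varepsilon_k\le\sqrt{\varepsilon_k}.$$

An operator $Y$ on $\Lambda$ meets at most $|\Lambda|$ blocks. So $[\mathcal E_{k,\theta}]$ converges to a stationary channel $\Phi$ that does not depend on $\theta$, is exact for every $\theta$, and satisfies

$$\|\Phi(Y)-[\mathcal E_{k,\theta}](Y)\|\le2|\Lambda|\,\|Y\|\sqrt{\varepsilon_k}.$$

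This bounds the tail for $n_k\le r<n_{k+1}$. Both $\log\log(1/\varepsilon_k)$ and $\log n_{k+1}$ are asymptotic to $\frac12k^2\log2$, so $\sqrt{\varepsilon_k}\le\exp(-r^{1-o(1)})$ in this range. ∎

## 5 Classical equivalents of quantum dichotomies

Stahl's theorem [13, Theorems 1 and 2] can be stated, after a shift and analytic continuation, as follows. For Hermitian matrices $A$ and $B$, there is a unique positive measure $\mu$, supported in the convex hull of the spectrum of $B$, such that $\operatorname{tr}e^{A+\alpha B}=\int e^{\alpha x}d\mu(x)$ for all real $\alpha$.

Given a dichotomy $(\rho,\sigma)$, apply this to the compressions of $\log\sigma$ and $\log\rho-\log\sigma$ to the intersection of the two supports. If the intersection is trivial, put $\mu=0$. Then

$$Z(\alpha)=\int e^{\alpha x}\,d\mu(x),\qquad0<\alpha<1.$$

Let $\mathsf X$ consist of a non-degenerate compact interval containing the support of $\mu$, together with two isolated letters $\pm\infty$. Define

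$$p=e^x\mu+a_+\delta_{+\infty},\qquad q=\mu+a_-\delta_{-\infty},$$

where $a_\pm\ge0$ make both measures normalized. This is possible because $Z\le1$. If $\rho$ and $\sigma$ are invertible, then $a_\pm=0$. We call $(p,q)$ the *BMV dichotomy* of $(\rho,\sigma)$. Its weights are $\nu_0=q$, $\nu_1=p$, and $\nu_\alpha=e^{\alpha x}\mu$ for $0<\alpha<1$.

**Theorem 5.1 (Classical equivalence).** *Every finite-dimensional quantum dichotomy and its BMV dichotomy satisfy*

$$(\rho,\sigma)\succeq_\infty(p,q)\qquad\text{and}\qquad(p,q)\succeq_\infty(\rho,\sigma).$$

**Remark 5.2.** Other classical pairs reproduce the Petz divergences [22] or the testing region [23] of a quantum pair. Here the correspondence is implemented by channels in both directions. For finitely many copies of a non-commuting pair, such an equivalence is excluded by the no-broadcasting theorem.

*Proof.* The two dichotomies have the same function $Z$. We repeat the proof of Theorem 3.7, discretizing the alphabet more finely at each step.

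Take the dyadic grids of the interval, each together with $\pm\infty$. For a grid of mesh $h$, let $\mathcal R_h$ fix $\pm\infty$ and round a real $x$ randomly to a neighbouring grid point, preserving the mean. The probability $\phi_y(x)$ of obtaining $y$ is continuous in $x$. Rounding to a finer grid first does not change $\mathcal R_h$.

At a real grid point $y$, both $\mathcal R_h\nu_\alpha$ and the weight of the finite dichotomy $(\mathcal R_hp,\mathcal R_hq)$ lie within a factor $e^{\pm h}$ of $e^{\alpha y}\int\phi_y\,d\mu$. At $\pm\infty$ they agree. On $n$ sites they therefore have equal supports, and their logarithms differ by at most $2nh$.

At step $k$, let $c_k$ be the smallest non-zero eigenvalue of $\rho^{\otimes n_k}$ and $\sigma^{\otimes n_k}$. Choose a mesh $h$, finer than all earlier ones, with

$$4n_kh\le\min\{\eta(\varepsilon_k/8,c_k),\ \varepsilon_k\}.$$

The second part of Proposition 3.6 then applies with the classical weights $(\mathcal R_h\nu_\alpha)^{\otimes n_k}$, regarded as diagonal matrices. The tolerance $\eta$ depends only on the quantum side, so the choice of $h$ is not circular.

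*From classical to quantum.* Start with the channels that prepare $\gamma_\alpha$. At step $k$ we have admissible channels with inputs on the previous grid. Precede them by rounding from the new grid, which preserves admissibility. Apply Proposition 3.6 and restrict the resulting channels to diagonal inputs.

Preceding all these channels by the appropriate $\mathcal R_h$ on every site gives channels with inputs in $\mathsf X$. They satisfy (10), because $\mathcal R_h^*$ is a unital contraction acting site by site. They are exact for $\alpha\in\{0,1\}$. The limit is taken as in Theorem 3.7.

*From quantum to classical.* We keep channels $\mathcal E_{k,\alpha}$ with outputs in $\mathsf X^{n_k}$ that are admissible for $\nu_\alpha$, reading (A2) as absolute continuity. Start with those that prepare the normalized $\nu_\alpha$.

At step $k$, apply Proposition 3.6 to $\mathcal R_h^{\otimes n_k}\circ\mathcal E_{k,\alpha}$, and dephase the outputs of the resulting channels. Then apply on every site the kernel $\mathcal L_\alpha$ that sends a real grid point $y$ to the normalization of $\phi_ye^{\alpha x}\mu$. If this measure is zero, or if $y=\pm\infty$, the kernel fixes $y$. This defines $\mathcal E_{k+1,\alpha}$. Since $\mathcal L_\alpha\mathcal R_h\nu_\alpha=\nu_\alpha$, it satisfies (A1). It satisfies (A2) because $\mathcal L_\alpha\mathcal R_hp$ and $\mathcal L_\alpha\mathcal R_hq$ are absolutely continuous with respect to $p$ and $q$.

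The measures $\mathcal L_\alpha(y)$ and $\mathcal L_\beta(y)$ have density ratio between $e^{-2h}$ and $e^{2h}$, so their $L^1$ distance is at most $4h$. Thus (7) holds for the channels $\mathcal E_{k+1,\alpha}$ with the bound $2\varepsilon_k$.

Next, let $Y$ be a Lipschitz function of norm at most one inside a block of length $n_{k-1}$, with the maximum metric on strings. Apply $\mathcal L_\alpha^*$ and $\mathcal R_h^*$ site by site. The function $\mathcal R_h^*\mathcal L_\alpha^*Y$ depends on the same sites and has norm at most one. It lies within $2h\operatorname{Lip}(Y)$ of $Y$, because no letter moves by more than $2h$. Applying (8) to $\mathcal L_\alpha^*Y$ therefore gives

$$\|\mathcal E_{k+1,\alpha}^*(Y)-(\mathcal E_{k,\alpha}^{\otimes N_k})^*(Y)\|\le\varepsilon_k+2\varepsilon_{k-1}+\varepsilon_k\operatorname{Lip}(Y).$$

These bounds are summable, and local Lipschitz functions are dense in $C(\mathsf X^{\mathbb Z})$. The limit argument of Theorem 3.7 applies again. ∎

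Non-commutativity remains visible in the tails. The exponent $1/2$ below also occurs for finitary isomorphisms between Bernoulli shifts of different informational variance [24].

**Proposition 5.3.** *Let $\rho,\sigma$ be invertible and non-commuting, and let a stationary channel $\Phi$ transform them into their BMV dichotomy. Let $Y$ be the value of the letter at site $0$, set to zero at $\pm\infty$. Then*

$$\liminf_{r\to\infty}\sqrt r\,\operatorname{tail}_r(\Phi,Y)>0.$$

*Proof.* Group the chain into cells of $\ell$ sites, and apply Proposition 3.1 to $\omega=\gamma_\alpha^{\otimes\ell}$. By (2), the output marginal has zero relative entropy with respect to $(\nu_\alpha/Z(\alpha))^{\otimes\ell}$. Hence $\Phi$ transforms $\gamma_\alpha^\infty$ into $(\nu_\alpha/Z(\alpha))^\infty$ for every $\alpha\in[0,1]$.

Put $f=\log Z$ and $S=\sum_{j=1}^n\Phi(Y_j)$. In the state $\gamma_\alpha^\infty$, the mean of $S$ is $nf'(\alpha)$. By Kadison's inequality, its variance is at most $nf''(\alpha)$.

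Suppose that $\sqrt r\operatorname{tail}_r(\Phi,Y)\to0$ along a subsequence. Fix an integer $k$ and put $n=kr$. Then $S$ lies within $o(\sqrt n)$ of an observable $\tilde S$ on $n+2r$ sites. The quantum Cramér–Rao inequality [25] gives

$$|\partial_\alpha\gamma_\alpha^\infty(\tilde S)|\le\big(\sqrt{nf''(\alpha)}+o(\sqrt n)\big)\sqrt{(n+2r)F(\alpha)},$$

where $F$ is the symmetric logarithmic derivative Fisher information of $\gamma_\alpha$. Integrate over $[0,1]$, divide by $n$, and let first $r$ and then $k$ tend to infinity. We obtain

$$\int_0^1f''\le\int_0^1\sqrt{f''F}.\tag{12}$$

Let $g_i$ be the eigenvalues of $\gamma_\alpha$, and let $\lambda_{ij}$ be the logarithmic mean of $g_i$ and $g_j$. Write $L=\log\rho-\log\sigma-f'(\alpha)$ in an eigenbasis of $\gamma_\alpha$. Then $(\partial_\alpha\gamma_\alpha)_{ij}=\lambda_{ij}L_{ij}$, so

$$f''=\sum_{i,j}\lambda_{ij}|L_{ij}|^2,\qquad F=\sum_{i,j}\frac{2\lambda_{ij}^2}{g_i+g_j}|L_{ij}|^2.$$

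The logarithmic mean of two distinct numbers is less than their arithmetic mean. Moreover, $L$ does not commute with $\gamma_\alpha$, since $\rho$ and $\sigma$ do not commute. Thus $F<f''$ everywhere, which contradicts (12). ∎

**Proposition 5.4.** *There are three qubit states that are not equivalent under $\succeq_\infty$ to any classical family on a compact metric alphabet.*

*Proof.* Take $\rho_0=\frac12 1$, $\rho_1\propto e^{X_1}$ and $\rho_2\propto e^{X_2}$, where $X_1,X_2$ are two different Pauli matrices. Then

$$Z(\alpha)=(\cosh1)^{-\alpha_1-\alpha_2}\,G(\alpha_1,\alpha_2),\qquad G(\alpha_1,\alpha_2)=\cosh\sqrt{\alpha_1^2+\alpha_2^2}.$$

By Proposition 3.1, an equivalent classical family would have the same function $Z$. In the interior of the simplex, $G$ would then be the Laplace transform of a positive measure on $\mathbb R^2$, obtained from the two log-likelihood ratios by a shift. This would force $(\nabla^2-2)^2G\ge0$ there. But this function is continuous, and the Taylor series of $G$ shows that it equals $\frac83-8+4<0$ at the origin. ∎

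## 6 Applications to resource theories

Consider first athermality. Let $\tau$ be the Gibbs state of a single-site Hamiltonian at a finite positive temperature. By Theorem 3.7, a stationary channel that preserves $\tau^\infty$ and maps $\rho^\infty$ exactly to $\rho'^{\,\infty}$ exists if and only if

$$D_\alpha^\flat(\rho\|\tau)\ge D_\alpha^\flat(\rho'\|\tau)\qquad\text{for all }\alpha\in(0,1).$$

For this class of operations, these inequalities are a complete set of "second laws" in the sense of [26]. They are valid for states with arbitrary coherence between energy levels.

For a pure state $\psi\ll\sigma$, the definition gives $D_\alpha^\flat(\psi\|\sigma)=D(\psi\|\sigma)$ for every $\alpha$. Since $\sup_\alpha D_\alpha^\flat=D$, we find

$$(\psi,\sigma)\succeq_\infty(\rho',\sigma')\iff D(\psi\|\sigma)\ge D(\rho'\|\sigma').\tag{13}$$

For pure inputs the free energy alone therefore decides, with zero error and including equality. In particular, any two pure states of the same mean energy are exactly interconvertible on the chain.

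A second application is to coherence under the $\rho$-DIO operations discussed in [7]. They transform $(\rho,\operatorname{diag}\rho)$ into $(\rho',\operatorname{diag}\rho')$. By (13), a stationary operation of this kind converts a pure state $\psi$ exactly into $\rho'$ if and only if the entropy of $\operatorname{diag}\psi$ is at least $D(\rho'\|\operatorname{diag}\rho')$.

Finally, every positive trace-preserving map $\mathcal P$ contracts the relative entropy [27]. Condition 2 of Theorem 3.7 then shows that $\boldsymbol\rho\succeq_\infty(\mathcal P(\rho_\theta))_\theta$ for every finite family, even if $\mathcal P$ is not completely positive. In particular, every finite family is equivalent to its transpose on the chain. For finitely many copies this fails, since some additive divergences distinguish a dichotomy from its transpose [12].

## 7 Discussion

The theorems above concern stationary channels, which may have tails and may share a random block offset along the chain. They do not characterize exact conversion of finitely many copies by one channel. Nor do they decide the equal-entropy question or the second-order conjecture of [7], both of which are posed for finite systems.

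A first open question is how locality degrades at the optimal rate. Theorem 4.2 gives almost exponential tails when $R^*>1$ and the targets are invertible. Proposition 5.3 shows that tails of order at least $r^{-1/2}$ can be unavoidable when all the inequalities are saturated. We do not know whether this order can be attained.

A second question concerns interactions. The quantity $\log Z(\alpha)$ is the pressure of the Hamiltonian $-\sum_\theta\alpha_\theta\log\rho_\theta$, which suggests the following extension.

**Conjecture 7.1.** *Let $(H_\theta)$ and $(H'_\theta)$ be finite families of translation-invariant finite-range interactions on quantum spin chains. A stationary channel maps the Gibbs state of each $H_\theta$ to that of $H'_\theta$, at unit temperature, if and only if*

$$\mathsf p\Big(\sum_\theta\alpha_\theta H_\theta\Big)-\sum_\theta\alpha_\theta\,\mathsf p(H_\theta)\le\mathsf p\Big(\sum_\theta\alpha_\theta H'_\theta\Big)-\sum_\theta\alpha_\theta\,\mathsf p(H'_\theta)$$

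*for all probability vectors $\alpha$, where $\mathsf p$ denotes the pressure.*

Theorem 3.7 proves this for on-site interactions. Our construction uses the independence of different blocks. Extending it would require exact, approximately local ways of cutting and rejoining an interacting Gibbs state.
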